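# Nested Bases: The Volume Cost of Keeping Simplex Enclosures of Polynomial Curves Nested Under Subdivision

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the smallest $n$-simplex enclosing an $n^{\text{th}}$-degree polynomial curve in $\mathbb R^n$, under the requirement that the simplexes which the same basis assigns to pieces of the curve stay inside it. Without this requirement, the answer is the MINVO basis. We first prove that, if all pieces must be nested, the Bernstein basis is the unique optimum for every $n$. Its simplex is $(4/e)^{n^2/2+O(n)}$ times larger than the unconstrained optimum. The proof uses a sharp bound on the Krylov determinant of a Markov generator.

We then require nesting only for parameter intervals of relative length at most $a<1$. For fixed $a$, which covers repeated bisection, we construct nested bases whose volume is within a factor $C(a)^n$ of the unconstrained optimum. For $n\ge2$, the Bernstein basis is a strict local optimum if $a>1-1/n$ and is not a local optimum if $a<1-1/n$. The $n^2$ term in the exponent survives in full if $1-a=o(1/n)$, and disappears if $(1-a)n/\log n\to\infty$.

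## 1. Introduction

Algorithms for intersection, distance computation and range bounding enclose a polynomial curve in the convex hull of its control points, and subdivide the curve when the enclosure is too coarse. For Bézier curves, the control points of a piece are convex combinations of the original ones. The enclosures therefore form a nested hierarchy, and any linear constraint verified on the control points of a curve holds for those of its pieces.

Tordesillas and How [1] showed that the Bézier simplex is far from the smallest possible one. Their MINVO basis reduces its volume by a factor of $2.36$ for $n=3$ and $902.7$ for $n=7$. They also apply this basis to subdivided curves, but nothing in its definition keeps the simplexes of the pieces inside the original simplex. This raises a natural question: **how much of the gain in volume can a basis keep if its enclosures must be nested?**

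The answer depends on which pieces are allowed. The contributions of this paper are the following:

- A sharp bound on the Krylov determinant of any finite Markov generator in terms of its exit rates (Theorem 1).
- The exact solution for every $n$ when all pieces must be nested. None of the gain can be kept, and the Bernstein basis is the only optimum (Theorem 2).
- The exact threshold $a=1-1/n$ for local optimality of the Bernstein basis, when only pieces of relative length at most $a$ must be nested (Theorem 3).
- Nested bases that lose only a factor $e^{o(n^2)}$ when $(1-a)n/\log n\to\infty$ (Theorem 4), and only $C(a)^n$ when $a<1$ is fixed (Theorem 5).

## 2. Related work

Herron [2] constructed quadratic and cubic bases with small control simplexes. Tordesillas and How [1] reduced the minimum-volume problem to the maximization of a determinant that does not depend on the curve. They established numerical global optimality for $n\le3$ and gave feasible bases for higher degrees. We use their reduction throughout.

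The nesting property of the Bernstein basis is classical. Farouki and Neff [3] studied its stochastic subdivision matrices, and Hong and Stahl [4] proved the inclusion monotonicity of the Bernstein form. Micchelli and Prautzsch [5] studied the curves generated by general families of subdivision matrices. Barry and Goldman [6] showed that subdivision by an algorithm of de Casteljau type is special to Bézier curves. Here the subdivision matrices may be arbitrary nonnegative matrices.

The closest optimality theorem is due to Carnicer and Peña [7]. Every normalized totally positive polynomial basis is a stochastic transform of the Bernstein basis, so the Bézier simplex is the smallest in that class. Farouki and Goodman [8] proved a related optimal stability property. We do not assume total positivity. To our knowledge, volume minimization under a nesting constraint has not been studied before.

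Our upper bound on the determinant reads a nested basis as the law of a Markov chain. The correspondence between chains and invariant polytopes is known from O'Cinneide's work on phase-type distributions [9]. The extremality of a chain in series has a precedent in Aldous and Shepp [10], who minimize a coefficient of variation. The proof of Theorem 1 combines a block matrix of the kind used in Rosenbrock's controllability test [11] with the total unimodularity of incidence matrices [12].

## 3. Preliminaries

### 3.1 Notation and Definitions

All indexes start at $0$. The parameter interval is $[0,1]$.

| Symbol | Meaning |
|---|---|
| $N$, $\nu$ | $n+1$ and $n(n+1)/2$ |
| $\Pi_n$ | Real polynomials of degree at most $n$ |
| $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_n)^T$ | Basis of $\Pi_n$ with $\sum_i\lambda_i=1$ |
| $\boldsymbol A$ | Coefficient matrix: $\boldsymbol\lambda(t)=\boldsymbol A(1,t,\dots,t^n)^T$ |
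| $D(\boldsymbol\lambda)$ | $\lvert\det\boldsymbol A\rvert$ |
| $\boldsymbol B$ | Bernstein basis, $B_i(t)=\binom ni t^i(1-t)^{n-i}$ |
| $D_{\rm Be}$ | $D(\boldsymbol B)=\prod_{k=0}^n\binom nk=\prod_{k=1}^n k^k/k!$ |
| $\varphi_J$ | Increasing affine map of $[0,1]$ onto a subinterval $J$ |
| $T_k$, $\theta_j$ | Chebyshev polynomial, and the angle $(2j+1)\pi/(2N)$ |

A basis is **admissible** if it is nonnegative on $[0,1]$. A **curve** is a map $\boldsymbol p\in\Pi_n^n$ whose image lies in no hyperplane of $\mathbb R^n$. If $\boldsymbol p=\boldsymbol V\boldsymbol\lambda$, the columns of $\boldsymbol V$ are its control points, and $S_{\boldsymbol\lambda}(\boldsymbol p)$ is their convex hull.

A **generator** is an $N\times N$ matrix $\boldsymbol Q$ with nonnegative off-diagonal entries and zero column sums. Its **exit rates** are $d_j=-Q_{jj}$.

### 3.2 Krylov Determinant of a Generator

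The following inequality is the source of our lower bounds on the volume of nested enclosures.

> **Theorem 1.** Let $\boldsymbol Q$ be a generator with exit rates $d_0\le\dots\le d_n$, and let $\boldsymbol\pi$ be a probability vector. Then
> $$\left|\det[\boldsymbol\pi,\boldsymbol Q\boldsymbol\pi,\dots,\boldsymbol Q^n\boldsymbol\pi]\right|\le\prod_{k=1}^n d_k^{\,k}.$$
>
> **Proof.** See Appendix A. ∎

Equality holds for the chain $n\to n-1\to\dots\to0$ started at $n$. The weighted AM–GM inequality gives

$$\prod_{k=1}^n d_k^{\,k}\le\Big(\frac{-\operatorname{tr}\boldsymbol Q}{\nu}\Big)^{\nu}\prod_{k=1}^n k^k.\tag{1}$$

If $\boldsymbol Q\ne0$, equality in (1) requires $d_k$ to be proportional to $k$ for $k=0,\dots,n$.

## 4. Problem definition

Let $0<a\le1$. An admissible basis is **$a$-nested** if
$$S_{\boldsymbol\lambda}(\boldsymbol p\circ\varphi_J)\subseteq S_{\boldsymbol\lambda}(\boldsymbol p)$$
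for every curve $\boldsymbol p$ and every subinterval $J$ of length $|J|\le a$.

> **Problem 1.** Given a curve $\boldsymbol p$ and a number $a$, minimize $\operatorname{vol}S_{\boldsymbol\lambda}(\boldsymbol p)$ over all $a$-nested bases.

The case $a=1$ is full inclusion monotonicity. The case $a=1/2$ covers repeated bisection, and also uniform subdivision into any number of pieces. The Bernstein basis is feasible for every $a$.

## 5. Equivalent Formulation

### 5.1 Constraints and Objective Function

Define the subdivision matrix $\boldsymbol M_J$ by $\boldsymbol\lambda\circ\varphi_J=\boldsymbol M_J\boldsymbol\lambda$. Its columns sum to one, and the control points of $\boldsymbol p\circ\varphi_J$ are the columns of $\boldsymbol V\boldsymbol M_J$. Hence the simplexes are nested exactly when $\boldsymbol M_J\ge0$ entrywise.

If $J$ shrinks to a point $t$, then $\boldsymbol M_J\to\boldsymbol\lambda(t)\boldsymbol 1^T$. Nonnegativity of the subdivision matrices therefore implies admissibility.

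By [1, Section 5], the volume of $S_{\boldsymbol\lambda}(\boldsymbol p)$ equals $1/D(\boldsymbol\lambda)$ times a factor that depends only on $\boldsymbol p$. Problem 1 is thus equivalent to the following.

> **Problem 2.** Maximize $D(\boldsymbol\lambda)$ subject to $\boldsymbol M_J\ge0$ for all $J$ with $|J|\le a$.

Let $D_n(a)$ be its optimal value. Let $D_n^*$ be the maximum of $D$ over all admissible bases, that is, the global optimum of the MINVO problem. The **cost of nesting** is the volume ratio
$$R_n(a)=D_n^*/D_n(a).$$

### 5.2 A Family of Reference Bases

Put $x=2t-1$. For positive numbers $c_0=1,c_1,\dots,c_n$, let

$$\lambda_j=\frac1N\Big(1+2\sum_{k=1}^n c_k\cos(k\theta_j)\,T_k(x)\Big),\qquad j=0,\dots,n.\tag{2}$$

By discrete orthogonality of the cosines, these polynomials sum to one and form a basis. The control coefficients of $q=\sum_kq_kT_k(x)$ are

$$\mu_j(q)=\sum_{k=0}^n\frac{q_k}{c_k}\cos k\theta_j.\tag{3}$$

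The same orthogonality, and the leading coefficient $2^{2k-1}$ of $T_k(2t-1)$ for $k\ge1$, give

$$D(\boldsymbol\lambda)=D_{\rm Ch}\prod_{k=1}^nc_k,\qquad D_{\rm Ch}=2^{n^2+n/2}N^{-N/2}.\tag{4}$$

The choice $c_k\equiv1$ is the Lagrange basis at the nodes $x=\cos\theta_j$. Any admissible basis is obtained from it by a column-stochastic matrix, namely its matrix of values at the nodes. Such a matrix has determinant at most one in absolute value. On the other hand, $c_k=1-k/N$ gives an admissible basis because the Fejér kernel is nonnegative, and then $\prod c_k=n!/N^n\ge e^{-n}$. Therefore

$$e^{-n}D_{\rm Ch}\le D_n^*\le D_{\rm Ch}.\tag{5}$$

Stirling's formula gives $\log D_{\rm Be}=\frac12n^2-\frac12n\log n+O(n)$, so

$$\log(D_n^*/D_{\rm Be})=(\log2-\tfrac12)\,n^2+O(n).\tag{6}$$

## 6. Results

### 6.1 Results for $a$ equal or close to $1$

> **Theorem 2.** Let $n\ge1$, and let $\boldsymbol\lambda$ be admissible.
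>
> (i) If $\boldsymbol M_{[0,b]}\ge0$ for a sequence of values $b\uparrow1$, then $D(\boldsymbol\lambda)\le D_{\rm Be}$. Equality holds only if $\boldsymbol\lambda$ is a permutation of $\boldsymbol B$.
>
> (ii) If $\boldsymbol M_{[0,a]}\ge0$ for some $0<a<1$, then $D(\boldsymbol\lambda)\le a^{-(n^3-n)/3}D_{\rm Be}$.

**Proof.** (i) We have $\boldsymbol M_{[0,b]}=\boldsymbol A\operatorname{diag}(1,b,\dots,b^n)\boldsymbol A^{-1}$. Hence
$$\boldsymbol Q:=\lim_{b\uparrow1}\frac{\boldsymbol M_{[0,b]}-\boldsymbol I}{1-b}=-\boldsymbol A\operatorname{diag}(0,1,\dots,n)\boldsymbol A^{-1}$$
is a generator with trace $-\nu$. Take $\boldsymbol\pi=\boldsymbol\lambda(1)=\boldsymbol A\boldsymbol 1$. The Krylov matrix is $\boldsymbol A$ times the Vandermonde matrix of $0,-1,\dots,-n$. Theorem 1 and (1) give
$$D(\boldsymbol\lambda)\prod_{k=1}^nk!\le\prod_{k=1}^nk^k,$$
which is the claimed bound. The equality case is treated in Appendix B.

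(ii) Take $\boldsymbol Q=\boldsymbol M_{[0,a]}-\boldsymbol I$ and the same $\boldsymbol\pi$. Then $-\operatorname{tr}\boldsymbol Q=\sum_k(1-a^k)\le(1-a)\nu$. The Krylov determinant of $\boldsymbol Q$ equals that of $\boldsymbol M_{[0,a]}$, so its absolute value is $D(\boldsymbol\lambda)\prod_{j<k}(a^j-a^k)$. Since $a^j-a^k\ge(k-j)(1-a)a^{k-1}$, Theorem 1 and (1) give
$$D(\boldsymbol\lambda)\,(1-a)^\nu a^{(n^3-n)/3}\prod_{k=1}^nk!\le(1-a)^\nu\prod_{k=1}^nk^k.\qquad∎$$

Thus the Bernstein basis is the unique solution of Problem 1 for $a=1$, up to ordering. By (6), $R_n(1)=(4/e)^{n^2/2+O(n)}$.

Part (i) uses only pieces obtained by trimming one end of the curve. Any admissible basis with a smaller simplex than the Bernstein basis, including the MINVO bases of [1] for $2\le n\le7$, fails to be nested for every sufficiently small trim.

### 6.2 The threshold $a=1-1/n$

> **Theorem 3.** Let $n\ge2$ and $0<a<1$.
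>
> (i) If $a>1-1/n$, the Bernstein basis is a strict local maximizer of Problem 2.
>
> (ii) If $a<1-1/n$, there are $a$-nested bases arbitrarily close to $\boldsymbol B$ with $D(\boldsymbol\lambda)>D_{\rm Be}$.
>
> **Proof.** See Appendix C. ∎

In particular, for every $n\ge3$ there is a basis that is nested under bisection and has a smaller simplex than the Bernstein basis.

### 6.3 Results for $a$ away from $1$

The first construction is explicit. With $c_k=1/\cosh k\eta$, Eq. (3) becomes
$$\mu_j(q)=\operatorname{Re}q\big(\cos(\theta_j+\mathrm i\eta)\big),$$
where $q$ is regarded as a polynomial in $x$. The control points are then the real parts of the values of the curve on a thin ellipse around the parameter interval.

> **Theorem 4.** Let $a=1-\delta$ with $0<\delta<1$, and suppose that
> $$\eta:=\frac4{\sqrt{N\delta}}+\frac{6\log(5/\delta)}{N\delta}\le1.$$
> Then the basis (2) with $c_k=1/\cosh k\eta$ is $a$-nested, and $\log R_n(a)\le\eta\nu$.
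>
> **Proof.** See Appendix D. ∎

For fixed $a$, this gives $\log R_n(a)=O(n^{3/2})$. The ellipse can be shrunk to width of order $1/n$ if the basis functions are given slowly decaying positive tails.

> **Theorem 5.** For every $0<a<1$ there is a constant $C(a)$ such that $R_n(a)\le C(a)^n$ for all $n\ge1$.
>
> **Proof.** See Appendix E. ∎

Together with (6), these theorems give the following regimes as $n\to\infty$.

| Longest piece that must be nested | $\log R_n(a)$ |
|---|---|
| $a=1$ | $(\log2-\frac12)n^2+O(n)$ |
| $1-a=o(1/n)$ | $(\log2-\frac12+o(1))n^2$ |
| $(1-a)n/\log n\to\infty$ | $o(n^2)$ |
| $a<1$ fixed | $O(n)$ |

## 7. Final Remarks

### 7.1 A cubic example

The constants in Theorems 4 and 5 are large, and those constructions are not intended for low degrees. A small gain is nevertheless available for $n=3$. Let
$$\lambda_0=B_0-\tfrac1{20}B_1+\tfrac1{70}B_2,\qquad\lambda_1=\tfrac{29}{1120}(39B_1+B_2),$$
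with $\lambda_2(t)=\lambda_1(1-t)$ and $\lambda_3(t)=\lambda_0(1-t)$. Direct computation gives
$$\boldsymbol M_{[0,1/2]}\approx\begin{bmatrix}1&0.51307&0.20457&0.11161\\0&0.48134&0.51330&0.38839\\0&0.00009&0.28205&0.38839\\0&0.00549&0.00008&0.11161\end{bmatrix},$$
where the first column is exact. The matrix of the right half is its mirror image. This basis is therefore nested under repeated bisection, and hence admissible. It has $D(\boldsymbol\lambda)/D_{\rm Be}=1520\,(29/1120)^2\approx1.019$.

### 7.2 Other curves and surfaces

The condition $\boldsymbol M_J\ge0$ does not involve the ambient dimension. An $a$-nested basis therefore gives nested control polytopes for curves in any $\mathbb R^k$. By taking Kronecker products, it does the same for tensor-product patches when both sides of the subrectangle have length at most $a$. The volume statements of this paper concern only curves of degree $n$ in $\mathbb R^n$.

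## 8. Conclusions and Future Work

The Bézier simplex is exactly the smallest one that stays nested under arbitrary subdivision. Its excess volume $e^{\Theta(n^2)}$ is forced by the pieces that are almost the whole curve. If the pieces have relative length at most a fixed $a<1$, nesting costs at most a factor $C(a)^n$. The following questions remain open:

- Is the Bernstein basis globally optimal throughout $1-1/n\le a<1$?
- Does $n(1-a)\to\infty$ suffice for $\log R_n(a)=o(n^2)$? Our bounds leave a gap of one logarithm.
- Does $R_n(1/2)$ grow exponentially, and what are the best bases nested under bisection in low degree?

## Appendix A. Proof of Theorem 1

By continuity we may assume that all $d_j>0$. Write $\boldsymbol Q\boldsymbol e_j=d_j(\boldsymbol P_j-\boldsymbol e_j)$, where $\boldsymbol P_j$ is a probability vector. Let $K$ be the absolute value of the Krylov determinant.

Consider the following linear map between two spaces of dimension $N^2$:
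$$\Psi:\Pi_{n-1}^N\times\Pi_n\to\Pi_n^N,\qquad\Psi(\boldsymbol x,u)=(s\boldsymbol I-\boldsymbol Q)\boldsymbol x(s)+u(s)\boldsymbol\pi.$$

**Monomial bases.** The columns $\boldsymbol e_js^{k+1}-\boldsymbol Q\boldsymbol e_js^k$, for $0\le k<n$, form a unit triangular block in the rows of degrees $1,\dots,n$. Modulo these columns, $\boldsymbol\pi s^k$ equals the constant vector $\boldsymbol Q^k\boldsymbol\pi$. Hence $|\det\Psi|=K$ in the monomial bases.

**Newton bases.** Now use, in every component, the polynomials
$$b_0=1,\qquad b_k=(1+s/d_k)\,b_{k-1}\quad(1\le k\le n).$$
The leading coefficient of $b_k$ is $1/\gamma_k$, where $\gamma_k=d_1\cdots d_k$. Changing bases in the domain and the target multiplies the determinant by
$$\frac{\prod_{k<n}\gamma_k^{-N}\ \prod_{k\le n}\gamma_k^{-1}}{\prod_{k\le n}\gamma_k^{-N}}=\frac{\gamma_n^N}{\prod_{k\le n}\gamma_k}=\prod_{k=1}^nd_k^{\,k}.$$

Since $sb_{k-1}=d_k(b_k-b_{k-1})$, the new columns are of two types. For $0\le j\le n$ and $1\le k\le n$,
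$$\Psi(\boldsymbol e_jb_{k-1},0)=d_k\,\boldsymbol e_jb_k+(d_j-d_k)\,\boldsymbol e_jb_{k-1}-d_j\,\boldsymbol P_jb_{k-1}.$$
The positive terms have total weight $\max(d_j,d_k)$, and so do the negative terms. This column is therefore $\max(d_j,d_k)$ times a difference of two probability vectors. The remaining columns $\Psi(\boldsymbol 0,b_k)=\boldsymbol\pi b_k$ are probability vectors.

Factor out the maxima. By multilinearity, the remaining determinant is a convex combination of determinants in which every column is a coordinate vector or a difference of two coordinate vectors. These are minors of incidence matrices of directed graphs, so they belong to $\{0,\pm1\}$ [12, Section 19.3]. Consequently,
$$K\prod_{k=1}^nd_k^{\,k}\le\prod_{k=1}^n\prod_{j=0}^n\max(d_j,d_k)=\prod_{k=1}^nd_k^{\,2k}.\qquad∎$$

## Appendix B. The equality case of Theorem 2(i)

Suppose that $D(\boldsymbol\lambda)=D_{\rm Be}$. Equality in (1) gives $d_j=j$ after relabeling.

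We always have $(e^{\boldsymbol Q})_{jj}\ge e^{-d_j}$, and the inequality is strict if $j$ lies on a directed cycle of positive rates. The eigenvalues of $\boldsymbol Q$ give $\operatorname{tr}e^{\boldsymbol Q}=\sum_je^{-j}$, so there are no such cycles. Choose a total order $\prec$ in which all transitions go forward and the absorbing state $0$ comes last.

The vector $\boldsymbol\lambda(e^{-s})=e^{s\boldsymbol Q}\boldsymbol\pi$ is the law of the chain at time $s$. For a path $\gamma$ ending at $i$, let $w(\gamma)$ be the probability that the sequence of visited states begins with $\gamma$. For fixed $i$, these probabilities sum to at most one. The Laplace transform of $s\mapsto\lambda_i(e^{-s})$ is
$$\sum_\gamma w(\gamma)\,\frac1{z+i}\prod_{j\in\gamma\setminus\{i\}}\frac j{z+j}.$$

Thus $\lambda_i$ involves only the powers $t^j$ with $j\preceq i$, and $D(\boldsymbol\lambda)=\prod_i|A_{ii}|$. Taking the residue at $z=-i$ gives
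$$|A_{ii}|=\Big|\sum_\gamma w(\gamma)\prod_{j\in\gamma\setminus\{i\}}\frac j{j-i}\Big|\le\prod_{j\prec i}\max\Big(1,\frac j{|j-i|}\Big)\le\prod_{j\prec i}\frac{\max(i,j)}{|j-i|}.$$

The product of the right-hand sides over all $i$ is $\prod_kk^k/k!=D_{\rm Be}$, so every inequality is an equality. The last one is strict if $j\prec i$ for some $1\le j<i$. Hence $n\prec n-1\prec\dots\prec0$.

For $i=1$, each factor $j/(j-1)$ exceeds one. Equality then forces the path $n\to n-1\to\dots\to1$ to have probability one. From state $1$ the chain can only jump to $0$. It is therefore the pure death chain with rates $j$, started at $n$, whose law at time $s$ is $\boldsymbol B(e^{-s})$. ∎

## Appendix C. Proof of Theorem 3

Write $\boldsymbol\lambda=(\boldsymbol I+\boldsymbol E)\boldsymbol B$, where $\boldsymbol E$ has zero column sums. Let $\boldsymbol L_J$ denote the subdivision matrices of $\boldsymbol B$. Then

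$$\log\frac{D(\boldsymbol\lambda)}{D_{\rm Be}}=-\sum_{i\ne k}E_{ik}+O(\|\boldsymbol E\|^2),\qquad\boldsymbol M_J=\boldsymbol L_J+\boldsymbol E\boldsymbol L_J-\boldsymbol L_J\boldsymbol E+O(\|\boldsymbol E\|^2).\tag{7}$$

For $J=[\alpha,\beta]$, the entry $(\boldsymbol L_J)_{ik}$ is the probability that independent binomial variables with parameters $(n-k,\alpha)$ and $(k,\beta)$ sum to $i$. If $|J|<1$, it vanishes exactly when $\alpha=0$ and $i>k$, or when $\beta=1$ and $i<k$.

Put $\boldsymbol L_b=\boldsymbol L_{[0,b]}$, so that $(\boldsymbol L_b)_{ik}=\binom ki b^i(1-b)^{k-i}$ for $i\le k$. Put also $\boldsymbol F(b)=\boldsymbol E\boldsymbol L_b-\boldsymbol L_b\boldsymbol E$. For $i>k$,

$$F_{ik}(b)=(b^k-b^i)E_{ik}+\big(\text{terms in }E_{i'k'}\text{ with }i'-k'>i-k\big).\tag{8}$$

For $0<b<1$, the strictly lower triangular parts of $\boldsymbol E$ and $\boldsymbol F(b)$ thus determine each other linearly. The reflection $t\mapsto1-t$ gives the same statement for the upper parts and the intervals $[1-b,1]$.

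**Part (i).** Let $Z_{ki}=1$ for $k<i$, and $Z_{ki}=0$ otherwise. Then $a\boldsymbol L_a\boldsymbol Z=\boldsymbol Z\boldsymbol L_a$, because both $(k,i)$ entries are the probability of at least $k+1$ successes in $i$ trials with success probability $a$.

Set $\boldsymbol C=\frac a{1-a}\boldsymbol Z\boldsymbol L_{1/a}$, which is strictly upper triangular. Since $\boldsymbol L_a\boldsymbol L_{1/a}=\boldsymbol I$, we get $\boldsymbol L_a\boldsymbol C-\boldsymbol C\boldsymbol L_a=\boldsymbol Z$. Multiplying by $\boldsymbol E$ and taking traces gives

$$\sum_{i>k}E_{ik}=\sum_{i>k}C_{ki}F_{ik}(a),\qquad C_{ki}=\frac{a\,i}{1-a}\binom{i-1}k\int_0^{1/a}u^k(1-u)^{i-k-1}\,du.\tag{9}$$

We claim that all these $C_{ki}$ are positive. Put $r=i-k-1$ and $h=1/a-1$, so that $h<1/(n-1)$ and $k+r\le n-1$.

- If $r$ is even, the integrand is nonnegative.
- If $r=1$, the integral is positive exactly when $h<1/(k+1)$, which holds.
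- If $r\ge3$ is odd, the integral over $[0,1]$ equals $r!/((k+1)\cdots(k+r+1))$. This is at least $r!/(k+r)^{r+1}$, because $(k+1)(k+r+1)\le(k+r)^2$. The integral over $[1,1+h]$ has absolute value at most $e\,h^{r+1}/(r+1)$, which is smaller.

For a feasible basis, (7) gives $F_{ik}(a)\ge-O(\|\boldsymbol E\|^2)$ when $i>k$. By (8) and (9),
$$\sum_{i>k}E_{ik}\ge c\sum_{i>k}|E_{ik}|-O(\|\boldsymbol E\|^2)$$
for some $c>0$. The same holds for $i<k$, and the off-diagonal entries determine the diagonal. Hence $\log(D(\boldsymbol\lambda)/D_{\rm Be})\le-c'\|\boldsymbol E\|+O(\|\boldsymbol E\|^2)$ with $c'>0$.

**Part (ii).** First choose the strictly lower part of $\boldsymbol E$ to have only the entries
$$E_{n,n-2}=1,\qquad E_{n-1,n-2}=na,\qquad E_{n,n-1}=-(n-1)/a.$$
Their sum is $(1+a)(na-n+1)/a<0$. The only entries of $\boldsymbol F(b)$ below the diagonal that can be nonzero are
$$F_{n,n-2}=b^{n-2}-b^n,\qquad F_{n-1,n-2}=nb^{n-2}(1-b)(a-b),$$
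$$F_{n,n-1}=(n-1)b^{n-2}(1-b)(1-b/a).$$
All three are nonnegative for $0<b\le a$.

By (8), the choice $E_{ik}=\tau^{i-k}$ with small $\tau>0$ makes $F_{ik}(b)>0$ for all $i>k$ and $b\in[a^2,a]$. Add a small multiple of it to the first choice, keeping the sum of the entries negative. Define the upper part by $E_{n-i,n-k}=E_{ik}$, and the diagonal by zero column sums.

By (7), the basis $(\boldsymbol I+\varepsilon\boldsymbol E)\boldsymbol B$ has $D>D_{\rm Be}$ for small $\varepsilon>0$. On the compact family of intervals with $a^2\le|J|\le a$, the entries of $\boldsymbol L_J$ are nonnegative. Wherever one of them vanishes, the corresponding entry of $\boldsymbol M_J$ has a positive derivative at $\varepsilon=0$. Hence $\boldsymbol M_J\ge0$ on this whole family for all sufficiently small $\varepsilon>0$.

Finally, if $|J|\le a$, then $\varphi_J$ is an iterate of a map with the same fixed point and ratio in $[a^2,a]$. So $\boldsymbol M_J$ is a power of a nonnegative matrix. ∎

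## Appendix D. Proof of Theorem 4

In this appendix and the next, polynomials are functions of $x\in[-1,1]$, and
$$\delta=1-a,\qquad\kappa=1-\delta/3.$$
A subinterval map has the form $\varphi(x)=bx+(1-b)x_0$, with $0<b\le a$ and $|x_0|\le1$. The entries of its subdivision matrix are $\mu_j(\lambda_i\circ\varphi)$. We first record three facts that both proofs use.

**Ellipses.** Let $\mathcal E_y=\{\cos(\psi+\mathrm iy'):\psi\in\mathbb R,\ |y'|\le y\}$. This is the set where the convex function $(|z-1|+|z+1|)/2$ is at most $\cosh y$, and that function equals one on $[-1,1]$. Hence $\varphi(\mathcal E_y)\subseteq\mathcal E_{y_1}$, where $\sinh(y_1/2)=\sqrt a\sinh(y/2)$. For $y\le1$, the mean value theorem gives $y-y_1\ge2(1-\sqrt a)\tanh(y/2)\ge\delta y/3$. Thus

$$\varphi(\mathcal E_y)\subseteq\mathcal E_{\kappa y}\qquad(0<y\le1).\tag{10}$$

**Kernels.** Every basis of the form (2) satisfies

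$$\operatorname{Re}\lambda_i(\cos(\psi+\mathrm iy))=\frac1{2N}\sum_\pm K_y(\psi\pm\theta_i),\qquad K_y(\theta)=\sum_{|k|\le n}c_{|k|}\cosh(ky)\,e^{\mathrm ik\theta}.\tag{11}$$

**Fourier transforms.** With $\widehat g(\omega)=\int g(u)e^{-\mathrm i\omega u}du$, Poisson summation reads

$$\sum_{k\in\mathbb Z}\widehat g(k\eta)e^{\mathrm ik\theta}=\frac{2\pi}\eta\sum_{m\in\mathbb Z}g\Big(\frac{\theta+2\pi m}\eta\Big).\tag{12}$$

For $|v|<1$, the function $\cosh(v\omega)/\cosh\omega$ is the transform of the symmetrized Poisson kernel of a strip [13],
$$P_v(u)=\frac{\cos(\pi v/2)\cosh(\pi u/2)}{\cosh\pi u+\cos\pi v}\ge\frac{1-|v|}2\,e^{-\pi|u|/2}.$$

**Proof of the theorem.** Here $\mu_j(\lambda_i\circ\varphi)=\operatorname{Re}\lambda_i(\varphi(\cos(\theta_j+\mathrm i\eta)))$. By (10) and (11), it suffices to show that $K_y\ge0$ for $|y|\le\kappa\eta$.

Put $\Delta=\delta\eta/3$. Extend the sum defining $K_y$ to all $k\in\mathbb Z$. By (12), keeping one term with $|\theta+2\pi m|\le\pi$, the extended sum is at least
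$$\pi\Delta\,\eta^{-2}e^{-\pi^2/(2\eta)}.$$
The added terms have total absolute value at most
$$4\sum_{k\ge N}e^{-k\Delta}\le8e^{-N\Delta}/\Delta.$$
Since $72/\pi<25$, the first quantity exceeds the second whenever
$$N\Delta\ge\frac{\pi^2}{2\eta}+2\log\frac5\delta.$$
Our $\eta$ satisfies this condition, because $N\Delta=\frac43\sqrt{N\delta}+2\log(5/\delta)$ and $\pi^2/(2\eta)\le\frac{\pi^2}8\sqrt{N\delta}$.

The basis is therefore $a$-nested. Finally, $\prod c_k\ge e^{-\eta\nu}$, so (4) and (5) give $R_n(a)\le e^{\eta\nu}$. ∎

## Appendix E. Proof of Theorem 5

The positive constants $c,C$ below depend only on $a$, and $X\asymp Y$ means $cY\le X\le CY$. We choose a small $\varepsilon=\varepsilon(a)$, then a large $H=H(a,\varepsilon)\ge1$, and finally take $n$ large. Put $\eta=H/N\le1$.

### E.1 The basis

Let $w(u)=\exp(-|u|^{1/4})$. If $|s|\le|u-s|$, concavity gives $|u|^{1/4}\le|u-s|^{1/4}+\frac14|s|^{1/4}$. It follows that $w*w\le C_0w$ for an absolute constant $C_0$. We take $\varepsilon$ small enough that $\varepsilon C_0\le\frac12$ and $\varepsilon\widehat w(0)\le\frac12$.

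Put $\kappa_1=(1+\kappa)/2$. Let $g(u)=\exp(-(u-\kappa_1)^{-1/2}-(1-u)^{-1/2})$ on $(\kappa_1,1)$, and $g=0$ elsewhere. Define
$$\chi(\xi)=\int_{|\xi|}^\infty g\Big/\int_0^\infty g.$$
Then $0\le\chi\le1$, with $\chi=1$ on $[-\kappa_1,\kappa_1]$ and $\chi=0$ outside $(-1,1)$. Moreover,

$$|\chi^{(m)}|\le C^{m+1}m!^3\quad(m\ge0),\qquad\chi(\xi)\ge c\exp\big(-C(1-\xi)^{-1/2}\big)\quad(0\le\xi<1).\tag{13}$$

The first bound follows from Leibniz's rule and Cauchy's estimate on a disc of radius $u/2$, which bounds the $m$-th derivative of $\exp(-u^{-1/2})$ by $m!(2/u)^me^{-c/\sqrt u}\le C^{m+1}m!^3$. The second follows by integrating $g$ over the middle third of $(\xi,1)$ when $\xi\ge\kappa_1$.

We use the basis (2) with
$$c_k=\frac{\chi(k/N)}{\cosh k\eta}\cdot\frac{1-\varepsilon\widehat w(0)}{1-\varepsilon\widehat w(k\eta)}.$$
Then $c_0=1$ and $\frac13\chi(k/N)e^{-H}\le c_k\le1$. Since $\sum_{k\le n}(1-k/N)^{-1/2}\le2N$, Eq. (13) gives

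$$\prod_{k=1}^nc_k\ge e^{-C(H+1)n}.\tag{14}$$

It remains to prove that this basis is $a$-nested for large $n$.

### E.2 Size of the basis functions

Let $f(u)=e^{-\pi|u|/2}+\varepsilon w(u)$. For $|v|\le\kappa$, define $G_v$ by
$$\widehat G_v(\omega)=\frac{\chi(\omega/H)\cosh v\omega}{\cosh\omega\,(1-\varepsilon\widehat w(\omega))}.$$
We claim that $G_v\asymp f$ once $H$ is large in terms of $a$ and $\varepsilon$.

The series $W=\sum_{m\ge1}\varepsilon^mw^{*m}$ satisfies $\varepsilon w\le W\le2\varepsilon w$. Without the factor $\chi$, the function $G_v$ would equal $P_v+P_v*W$. We have $P_v(u)\asymp e^{-\pi|u|/2}$, and $w(u-s)/w(u)$ lies between $e^{-|s|^{1/4}}$ and $e^{|s|^{1/4}}$. Hence $P_v+P_v*W\asymp f$.

The factor $\chi$ changes this function by $-(\rho+\rho*W)$, where
$$\widehat\rho(\omega)=(1-\chi(\omega/H))\,\frac{\cosh v\omega}{\cosh\omega}.$$
This transform is supported on $|\omega|\ge\kappa_1H$. The quotient of hyperbolic cosines is analytic on $|\operatorname{Im}\omega|\le1$, and is bounded there by $Ce^{-(1-\kappa)|\operatorname{Re}\omega|}$. Cauchy's estimate, Leibniz's rule and (13) give $\|\widehat\rho^{(m)}\|_{L^1}\le C^{m+1}m!^3e^{-cH}$. Therefore
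$$|\rho(u)|\le Ce^{-cH}\inf_{m\ge0}\frac{C^mm!^3}{|u|^m}\le Ce^{-cH}e^{-c|u|^{1/3}}\le Ce^{-cH}w(u).$$
The same final bound holds for $\rho*W$. For large $H$ it is an arbitrarily small multiple of $\varepsilon w$, which proves the claim.

Fix $i$. By (11) and (12), for $|y|\le\kappa\eta$,

$$\operatorname{Re}\lambda_i(\cos(\psi+\mathrm iy))\asymp\Phi(\psi):=\frac1H\sum_\pm\sum_{m\in\mathbb Z}f\Big(\frac{\psi\pm\theta_i+2\pi m}\eta\Big).\tag{15}$$

Both summands of $f$ change by a factor of at most $Ce^{\pi|h|/2}$ under a shift by $h$. Also $\varepsilon w\le f\le Cw$. These two observations, and a single term of the sum in (15), give

$$\Phi(\psi+\eta h)\le C\min\big(e^{\pi|h|/2},\ \varepsilon^{-1}e^{|h|^{1/4}}\big)\,\Phi(\psi),\qquad\Phi\ge\frac\varepsilon H\,e^{-2N^{1/4}}.\tag{16}$$

### E.3 Restriction to a subinterval

Fix $\varphi$, and put
$$U(\theta)=\operatorname{Re}\lambda_i\big(\varphi(\cos(\theta+\mathrm i\eta))\big),\qquad\psi_0(\theta)=\arccos\varphi(\cos\theta).$$
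Concavity of $1-x^2$ gives $\sin^2\psi_0\ge b\sin^2\theta$. Hence $\psi_0$ is Lipschitz with constant $\sqrt b\le\kappa$.

By (10), we can write $\varphi(\cos(\theta+\mathrm i\eta))=\cos(\psi+\mathrm iy)$ with $\psi\in[0,\pi]$ and $|y|\le\kappa\eta$. Put $d=|\psi-\psi_0|$. On one hand,
$$|\cos(\psi+\mathrm iy)-\cos\psi_0|=b\,|\cos(\theta+\mathrm i\eta)-\cos\theta|\le C\eta(\eta+\sin\psi_0).$$
On the other hand, the product formula for a difference of cosines bounds the same quantity from below by
$$2\sin\frac d2\,\sin\frac{\psi+\psi_0}2\ge c\,d\,(d+\sin\psi_0).$$
Here we used that the second sine is at least both $\sin(d/2)$ and $\frac12\sin\psi_0$.

It follows that $d\le C\eta$. By (15) and (16), $U(\theta)\asymp\Phi(\psi_0(\theta))$. Applying (16) once more, together with the Lipschitz bound, gives
$$\varepsilon\int w(u)\,U(\theta-\eta u)\,du\le C\,U(\theta)\int w(u)\min\big(\varepsilon e^{\pi|u|/2},\ e^{(\kappa|u|)^{1/4}}\big)\,du.$$

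Since $\kappa<1$, the last integral tends to zero as $\varepsilon\to0$, by dominated convergence. The constant $C$ does not depend on $\varepsilon$ or $H$. We can therefore fix $\varepsilon=\varepsilon(a)$, and then $H$, so that

$$U(\theta)-\varepsilon\int w(u)\,U(\theta-\eta u)\,du\ge\tfrac12U(\theta)\ge\frac{c\,\varepsilon}H\,e^{-2N^{1/4}}.\tag{17}$$

### E.4 Positivity of the subdivision matrix

Write $q=\lambda_i\circ\varphi=\sum_kq_kT_k$, so that $U(\theta)=\sum_kq_k\cosh(k\eta)\cos k\theta$. By (3),
$$(1-\varepsilon\widehat w(0))\,\mu_j(q)=\sum_{k=0}^n\frac{q_k\cosh(k\eta)\,(1-\varepsilon\widehat w(k\eta))}{\chi(k/N)}\cos k\theta_j.$$
If every $\chi(k/N)$ is replaced by one, this sum becomes the left-hand side of (17) at $\theta_j$. The replacement affects only the terms with $k>\kappa_1N$.

Since $c_k\le1$, we have $|\lambda_i|\le2e^{\kappa n}$ on $\mathcal E_\kappa$. By (10), $|q|\le2e^{\kappa n}$ on $\mathcal E_1$. Cauchy's estimate for Chebyshev coefficients [14, Theorem 8.1] then gives $|q_k|\le4e^{\kappa n-k}$. Together with (13), this bounds the effect of the replacement by
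$$CN\exp\big(H+C\sqrt N-(\kappa_1-\kappa)N\big).$$

For $n\ge n_0(a)$, this is smaller than the right-hand side of (17), uniformly in $i$, $j$ and $\varphi$. All entries $\mu_j(\lambda_i\circ\varphi)$ are then positive, so the basis is $a$-nested. Equations (4), (5) and (14) give $R_n(a)\le C(a)^n$. The finitely many smaller degrees are covered by the Bernstein basis after enlarging $C(a)$. ∎
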